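# The Cost of Leaving Sum-to-Zero in Main Effect Factor Models: A Sharp Minimax Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grand mean of a matrix time series is defined only after the main effects have been anchored, for instance at their average, median or minimum. When the average is used, the grand mean of a $p\times q$ observation can be estimated with squared error of order $1/(pq)$. We ask how much of this accuracy any other anchor can retain. We consider all anchors that are monotone, respect changes of origin and unit, and depend only on the empirical distribution of the effects. Under Gaussian noise, every such row anchor other than the average contributes $p^{o(1)}/q$ to the minimax risk. The best rate such an anchor can sustain for all large $p$ is
$$q^{-1}\,p^{-(2c_*+o(1))/\log\log p},$$
where $c_*=0.27846\ldots$ solves $ce^{c+1}=1$. The lower bound assumes neither smoothness nor convexity. An explicit anchor and estimator attain it.

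## 1 Introduction

The main effect factor model (MEFM) of Lam and Cen (2025) separates the additive row and column structure of a matrix time series from its low-rank interactions. The observations $\mathbf X_t\in\mathbb R^{p\times q}$ satisfy
$$\mathbf X_t=\mu_t\mathbf 1_p\mathbf 1_q^\top+\boldsymbol\alpha_t\mathbf 1_q^\top+\mathbf 1_p\boldsymbol\beta_t^\top+\mathbf C_t+\mathbf E_t,\qquad t=1,\dots,T,\tag{1.1}$$
where $\mathbf C_t=\mathbf A_r\mathbf F_t\mathbf A_c^\top$ is the common component and $\mathbf E_t$ is noise. A constant can be moved from either vector of main effects into the grand mean $\mu_t$ without changing the data, so a normalization is needed.

**Related literature and motivation.** Lam and Cen (2025) require the main effects to sum to zero, as does the multilevel extension of Liu, Lam and Cen (2026). Cen, Liu and Lam (2025) show that any *shift-varying* function identifies the model. An analyst may therefore set the median or the smallest effect to zero instead.

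Their Theorem 3 suggests that this freedom has a cost. Their grand mean estimator has squared error $O_P\{1/(pq)\}$ under sum-to-zero, while the bound under quantile identification is $O_P\{\log(p)/q+\log(q)/p\}$. These are upper bounds for one estimator. A better estimator, or a better designed identification, might recover a power of $p$. This leads to our question: *after sum-to-zero, what is the second-best identification, and how accurate is it?*

The question reduces to estimating a functional of a Gaussian mean vector. Rates are known for particular functionals, notably norms (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Han, Jiao and Mukherjee, 2020). General theories cover additive functionals (Collier and Comminges, 2019; Polyanskiy and Wu, 2019) and smooth functionals (Koltchinskii and Zhilova, 2021). Closest in purpose are Carpentier et al. (2021) and Kotekal and Gao (2024), who find logarithmic rates for a baseline shared by a fixed fraction of the means. These results do not settle our question, in which the functional itself is optimized and need not be additive, smooth or robust.

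Our class consists of the location measures of Bickel and Lehmann (1975), without their reflection requirement. Bellini et al. (2021) give structural conditions under which a law-invariant functional must reduce to the mean. Our condition is statistical.

**Contributions and organization.** We prove that the average is the only anchor in this class that gains polynomially from pooling rows. We also find the optimal rate among the remaining anchors, including the constant in its exponent. This rate is faster than every power of $1/\log p$.

Moment-matching priors and unbiased Hermite estimators are standard tools, which we take from Lepski et al. (1999) and Cai and Low (2011). The new ingredients are an inequality that links estimation errors across a sequence of dimensions, and an anchor built to meet it. Section 2 defines the anchors and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the supplement.

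**Notations.** We write $[n]=\{1,\dots,n\}$. For a vector $\mathbf x$, $\bar x$ is its average, $S_k(\mathbf x)=\sum_i x_i^k$ is its $k$-th power sum, and $\mathbf x^{(n)}$ is the concatenation of $n$ copies. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Inequalities between vectors are entrywise. We set
$$c_*=\max_{A>1}\frac{\log A}{1+A}=0.27846\ldots$$
Differentiation shows that $c_*e^{c_*+1}=1$ and that the maximizer is $A_*=1/c_*=3.591\ldots$

## 2 Model and Estimation

### 2.1 Identification by anchors

An *anchor* is a function $g:\bigcup_{p\ge1}\mathbb R^p\to\mathbb R$ with the following properties.

- **(AN1)** (Origin). $g(\mathbf x+c\mathbf 1)=g(\mathbf x)+c$ for all $c\in\mathbb R$.
- **(AN2)** (Unit). $g(\lambda\mathbf x)=\lambda g(\mathbf x)$ for all $\lambda>0$.
- **(AN3)** (Monotonicity). If $\mathbf x\le\mathbf x'$, then $g(\mathbf x)\le g(\mathbf x')$.
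- **(AN4)** (Law invariance). $g(\mathbf x)$ is unchanged by permuting the entries, and $g(\mathbf x^{(n)})=g(\mathbf x)$ for all $n\ge1$.

We identify (1.1) by $\mathbf A_r^\top\mathbf 1_p=\mathbf 0$, $\mathbf A_c^\top\mathbf 1_q=\mathbf 0$ and $g_\alpha(\boldsymbol\alpha_t)=g_\beta(\boldsymbol\beta_t)=0$, for two anchors $g_\alpha$ and $g_\beta$.

Every solution function in Assumption (IC2) of Cen et al. (2025) satisfies (AN1). The other conditions say that the baseline does not depend on the unit of measurement, does not fall when an effect rises, and is the same feature of the cross-sectional distribution in every dimension. Examples include the average, the minimum, quantiles of the empirical distribution, trimmed means and expectiles.

The accuracy available for $g$ is measured by
$$r_p(g)^2=\inf_{\hat g}\ \sup_{\boldsymbol\theta\in\mathbb R^p}\mathbb E\{\hat g(\mathbf Y)-g(\boldsymbol\theta)\}^2,\qquad \mathbf Y=\boldsymbol\theta+\boldsymbol\xi,\quad\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_p).$$
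Let $r_p^\circ(g)\le r_p(g)$ be the same quantity with the supremum restricted to $\|\boldsymbol\theta\|_\infty\le\sqrt p$.

By (AN1) and (AN3), $|g(\mathbf Y)-g(\boldsymbol\theta)|\le\|\boldsymbol\xi\|_\infty$. By (AN1) and (AN2), $g(c\mathbf 1)=c$. Hence, for a universal constant $C$,
$$1/p\le r_p(g)^2\le\mathbb E\|\boldsymbol\xi\|_\infty^2\le C\log(2p).\tag{2.1}$$
The average attains the lower bound.

### 2.2 A family of nonlinear anchors and their estimation

Let $v=(v_j)_{j\ge1}$ satisfy $v_1\ge1$ and $v_{j+1}\ge3v_j$. Define
$$\gamma_1=1,\qquad\gamma_{2j}=e^{-v_j}\gamma_{2j-1},\qquad\gamma_{2j+1}=e^{-v_j}\gamma_{2j},\qquad\Psi(z)=\sum_{k\ge1}\frac{\gamma_kz^k}{k}.$$
The function $\Psi$ is entire. On the real line,
$$\Psi'(z)=\frac12+\frac12\sum_{j\ge1}\gamma_{2j-1}z^{2j-2}(1+e^{-v_j}z)^2\ge\frac12,\qquad\Psi(z)+\Psi(-z)=\sum_{j\ge1}\frac{\gamma_{2j}z^{2j}}{j}.\tag{2.2}$$
Write $\bar\Psi(\mathbf x)=p^{-1}\sum_i\Psi(x_i)$, and define the upward deviation
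$$D(\mathbf x)=\sup\{s>0:\bar\Psi(\mathbf x/s)\ge1\},$$
with value $0$ if the set is empty. Our anchor is the point at which the upward and downward deviations cross:
$$g_v(\mathbf x)=\sup\{c:\ D(\mathbf x-c\mathbf 1)\ge D(c\mathbf 1-\mathbf x)\}.\tag{2.3}$$
It is a relative of the simultaneous location and scale M-functionals of Huber (1964). Lemma A.4 shows that $g_v$ is an anchor, differs from the average, and satisfies $g_v(-\mathbf x)=-g_v(\mathbf x)$.

**Estimation of $g_v$.** Let $H_k$ be the monic Hermite polynomials, so that $\mathbb EH_k(a+\xi)=a^k$ for $\xi\sim\mathcal N(0,1)$. Put
$$\hat G_\pm(c,s)=\sum_{k\ge1}\frac{(\pm1)^k\gamma_k}{ks^k}\cdot\frac1p\sum_{i=1}^pH_k(Y_i-c),\qquad\hat D_\pm(c)=\sup\{s>0:\hat G_\pm(c,s)\ge1\},$$
again with value $0$ for an empty set. The series converges locally uniformly because $|H_k(y)|\le(|y|+\sqrt k)^k$.

Given a mesh $\delta>0$, let $\hat g_\delta$ be the largest $c\in\delta\mathbb Z$ such that
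$$|c-g_v(\mathbf Y)|\le\log p\quad\text{and}\quad\hat D_+(c)>\hat D_-(c).\tag{2.4}$$
If there is no such $c$, set $\hat g_\delta=g_v(\mathbf Y)$.

## 3 Assumptions and Theoretical Results

### 3.1 Assumptions

- **(G1)** (Noise). The entries of $\mathbf E_1,\dots,\mathbf E_T$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma$ known. The process $\{\mathbf C_t\}$ has an arbitrary fixed law and is independent of the noise.
- **(P1)** (Parameters). The sequence $(\mu_t,\boldsymbol\alpha_t,\boldsymbol\beta_t)_{t\in[T]}$ is deterministic and is restricted only by the identification in Section 2.1.

The noise in (G1) is a special case of that allowed by Cen et al. (2025), so our lower bounds also hold over their larger model. As in their Theorem 3, no dynamics are imposed on the main effects.

For fixed $t$, let $\mathcal R=\inf_{\hat\mu_t}\sup\mathbb E(\hat\mu_t-\mu_t)^2$. The supremum is over (P1), and the estimator may use all $T$ observations.

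### 3.2 Theoretical results

We first separate the contributions of the two anchors.

**Proposition 1 (Reduction).** *Under (G1) and (P1), for all $p,q,T$,*
$$\frac12\le\frac{\mathcal R}{\sigma^2\{r_p(g_\alpha)^2/q+r_q(g_\beta)^2/p\}}\le5.$$

The next two theorems are the main results.

**Theorem 1 (Lower bounds for all anchors).** *Let $g$ be an anchor other than the average.*

*(i) As $p\to\infty$, $\log r_p(g)/\log p\to0$.*

*(ii) For every $c>c_*$, we have $r_p(g)\ge p^{-c/\log\log p}$ for infinitely many $p$.*

*Both statements also hold for $r_p^\circ(g)$.*

**Theorem 2 (Sharpness).**

*(i) For $v_j=A_*^j$, we have $r_p(g_v)\le p^{-(c_*-o(1))/\log\log p}$ as $p\to\infty$.*

*(ii) For every positive sequence $\varepsilon_p\to0$, there is a sequence $v$ such that $r_p(g_v)\le p^{-\varepsilon_p}$ for infinitely many $p$.*

Together they give
$$\max_{g\ne\text{average}}\ \liminf_{p\to\infty}\ \frac{\log\log p}{\log p}\,\log\frac1{r_p(g)}=c_*.$$
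Theorem 2(ii) shows that Theorem 1(i) admits no uniform rate, and that "infinitely many" in Theorem 1(ii) cannot be replaced by "all large".

The statement for $r_p^\circ$ shows that the obstruction does not require large effects. Row averages have noise level $\sigma/\sqrt q$. When $q\ge p$, the restricted problem therefore involves only row effects bounded by $2\sigma$.

**Corollary 1 (Two possible exponents).** *Assume (G1) and (P1), and let $p=q\to\infty$. If both anchors are the average, then $\mathcal R\asymp\sigma^2p^{-2}$. For every other pair of anchors, $\mathcal R=\sigma^2p^{-1+o(1)}$. In both cases the estimator of Cen et al. (2025) attains the minimax exponent.*

Theorem 1 rests on the following inequality.

**Proposition 2 (Ladder inequality).** *Fix $J\ge1$, and put $K=2J$ and $\Lambda=(2K)^{4K}$. Suppose that numbers $h_j=e^{w_j}$, $j\in[J+2]$, and integers $p_j$, $j\in[J+1]$, satisfy*
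$$w_1\ge10\log\Lambda,\qquad w_{j+1}\ge3w_j\quad(j\in[J+1]),\tag{3.1}$$
$$\frac14\le\frac{p_1}{h_1h_2}\le\frac12,\qquad\Lambda^2\le\frac{p_{j+1}}{p_j}\Big(\frac{h_j}{h_{j+2}}\Big)^j\le2\Lambda^2\quad(j\in[J]).\tag{3.2}$$
*Then, for every anchor $g$ and every $\mathbf x_0\in[-1,1]^N$ with average zero and $N\le h_1$,*
$$|g(\mathbf x_0)|\le\Lambda^6\Big\{\sum_{j=1}^Jh_j\,r^\circ_{p_j}(g)+p_{J+1}\inf_{P\ge1}P^{1/(4J+2)}r^\circ_P(g)\Big\}.\tag{3.3}$$

The proof equalizes the power sums of two vectors, two orders at a time. An even power sum can be corrected by appending large positive entries to one vector and large negative entries to the other. By monotonicity, this does not reduce the difference between their anchors. The remaining lower-order sums are corrected by moving a few entries, which changes the anchor little if $r_p^\circ$ is small. Once enough power sums agree, suitably scaled and permuted copies of the vectors are statistically indistinguishable.

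Theorem 2 follows from a risk bound for the estimator (2.4).

**Proposition 3 (Risk of $\hat g_\delta$).** *Fix $v$, let $p\to\infty$ along a sequence, and put $L=\log p$. Suppose that numbers $\phi\ge\sqrt L$ and integers $J\to\infty$ satisfy*
$$v_{J-1}\le\phi\le v_J,\qquad L/J\ge\max\{v_J+\phi,\ 9\phi/2\}.\tag{3.4}$$
*For fixed $\varepsilon\in(0,1)$ and $\delta=e^{-(1-\varepsilon)\phi}$,*
$$\sup_{\boldsymbol\theta\in\mathbb R^p}\mathbb E\{\hat g_\delta-g_v(\boldsymbol\theta)\}^2\le\{36+o(1)\}\delta^2.$$

Condition (3.4) shows where $c_*$ comes from. If $v_j=A^j$, then $J$ is about $\log L/\log A$, and $v_J+\phi$ can be as large as $(1+A)\phi$. This limits $\phi$ to about $\{\log A/(1+A)\}L/\log L$.

**Remark 1.** Polynomial rates reappear if any one of (AN2)–(AN4) is dropped.

1. *Without (AN2).* Take $g(\mathbf x)=\bar x+(2p)^{-1}\sum_i\sin(x_i-\bar x)$, whose partial derivatives are nonnegative. Multiplying the sines in $g(\mathbf Y)$ by $e^{(1-1/p)/2}$ gives an unbiased estimator with partial derivatives at most $3/p$ in absolute value. The Gaussian Poincaré inequality gives $r_p^2\le9/p$.

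2. *Without (AN3).* Take $g(\mathbf x)=\bar x-p^{-1/2}\|\mathbf x-\bar x\mathbf 1\|$. With $\nu=\|\boldsymbol\theta-\bar\theta\mathbf 1\|$, the statistic $W=\|\mathbf Y-\bar Y\mathbf 1\|^2-(p-1)$ has mean $\nu^2$ and variance $4\nu^2+2(p-1)$. The error $(\sqrt{W_+}-\nu)^2$ is bounded by both $|W-\nu^2|$ and $(W-\nu^2)^2/\nu^2$. Using the first bound for $\nu^2\le\sqrt p$ and the second otherwise gives $r_p^2=O(p^{-1/2})$.

3. *Without (AN4).* The weighted average $\sum_i(2i-1)x_i/p^2$ has $r_p^2\le4/(3p)$.

## 4 Concluding Remarks

All anchors describe the same data, but they define grand means that differ greatly in how well they can be estimated. Any departure from sum-to-zero in the rows costs a factor $p^{1+o(1)}$ in the row contribution to the worst-case risk, whatever the estimator. The constant $c_*$ determines how much of that loss a carefully designed anchor can recover.

The anchor $g_v$ serves to establish this limit, and we make no claim about its performance at moderate $p$. Its estimator uses Gaussianity and a known variance. Our lower bounds allow the effects to vary freely, so assumptions such as sparsity with well-separated nonzero effects may permit faster rates.

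---

# Supplementary Materials

## A Technical Proofs

### A.1 Proof of theorems

We first record a consequence of (3.1) and (3.2). With $j^\circ=\max\{1,j-2\}$,
$$j^\circ(w_j+w_{j+1})-\log4\le\log p_j\le2jw_{j+1},\qquad j\in[J+1].\tag{A.1}$$
To see this, put $U_j=w_j+w_{j+1}$. By (3.2), $\log p_j$ equals $U_1+\sum_{i<j}i(U_{i+1}-U_i)$ plus a term in $[-\log4,\ j\log(2\Lambda^2)]$. The main term lies between $U_j$ and $jU_j$. For $j\ge2$ it equals $(j-1)U_j-\sum_{1<i<j}U_i$, which is at least $(j-2)U_j$ because $U_{i+1}\ge3U_i$. Finally, $w_j+\log(2\Lambda^2)\le w_{j+1}$.

**Proof of Theorem 1.** Write $r_p^\circ=r_p^\circ(g)$. In view of (2.1), only lower bounds on $r_p^\circ$ are needed. We show that if either bound fails, then $g(\mathbf x_0)=0$ for every $N$ and every $\mathbf x_0\in[-1,1]^N$ with average zero. By (AN1) and (AN2), $g$ is then the average.

*Part (i).* Suppose that $r_p^\circ\le p^{-\kappa}$ for some $\kappa>0$ and all $p$ in an infinite set $\mathcal P$. Fix $J$ with $1/(4J+2)<\kappa$. The infimum in (3.3) is then zero.

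Take $w_1=\max\{10\log\Lambda,\log N\}$ and fix $\varepsilon>0$. Choose $p_1,\dots,p_{J+1}\in\mathcal P$ in turn, and define
$$h_2=\frac{2p_1}{h_1},\qquad h_{j+2}=h_j\Big(\frac{p_{j+1}}{\Lambda^2p_j}\Big)^{1/j}.$$
Then (3.2) holds. Each $h_j$ is determined before $p_j$ is chosen. Taking $p_j$ large enough therefore ensures both $w_{j+1}\ge3w_j$ and $h_jr^\circ_{p_j}\le\varepsilon$. Proposition 2 gives $|g(\mathbf x_0)|\le\Lambda^6J\varepsilon$, and $\varepsilon$ was arbitrary.

*Part (ii).* Suppose that $r_p^\circ\le p^{-c/\log\log p}$ for all large $p$, where $c>c_*$. Fix $c_1\in(c_*,c)$ and let $f(a)=\log\max\{3,\ a/c_1-1\}$. For large $J$, define
$$w_1=J^2,\qquad a_j=\frac{\log w_j}{j^\circ},\qquad w_{j+1}=w_je^{f(a_j)}.$$
Since $\log\Lambda=o(J^2)$, condition (3.1) holds and $N\le h_1$. Choose any integers $p_j$ satisfying (3.2). We show that both terms in (3.3) vanish as $J\to\infty$.

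For the first term, $w_j+w_{j+1}\ge w_ja_j/c_1$, so (A.1) gives
$$\log p_j\ge c_1^{-1}w_j\log w_j-\log4.$$
The function $L/\log L$ is eventually increasing. Hence $\log p_j/\log\log p_j\ge\{1-o(1)\}w_j/c_1$, uniformly in $j$. As $c>c_1$, there is a fixed $\varepsilon>0$ with $h_jr^\circ_{p_j}\le e^{-\varepsilon w_j}$. The first term is at most $\Lambda^6Je^{-\varepsilon J^2}\to0$.

For the second term, we bound the growth of $w_j$. The definition of $c_*$ gives $a/c_1-1<e^a$ for all $a>0$. Also $\log3<1.1$, and $f(a)/a\to0$ as $a\to\infty$. By continuity, there is $\kappa\in(0,1)$ such that $f(a)\le(1-\kappa)a$ for all $a\ge1.1$.

For $j\ge3$,
$$a_{j+1}=\frac{(j-2)a_j+f(a_j)}{j-1}.$$
If $a_j\le1.1$, then $a_{j+1}\le1.1$, since $f$ is nondecreasing. Otherwise $a_{j+1}\le\{1-\kappa/(j-1)\}a_j$. We have $a_3=O(\log J)$ and $\prod_{j=3}^{J+1}\{1-\kappa/(j-1)\}=O(J^{-\kappa})$. Thus $a_{J+2}\le1.1$ for large $J$, and (A.1) yields
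$$\log p_{J+1}\le2(J+1)e^{1.1J}.$$
Now take $P=\lceil\exp(e^{4c_*J})\rceil$. Then
$$\log\{P^{1/(4J+2)}r_P^\circ\}\le-\{1-o(1)\}\Big(\frac c{c_*}-1\Big)\frac{e^{4c_*J}}{4J}.$$
Since $4c_*\ge(4\log4)/5>1.1$, the second term also tends to zero. ∎

**Proof of Theorem 2.** Letting $\varepsilon\downarrow0$ in Proposition 3 gives $r_p(g_v)\le e^{-(1-o(1))\phi}$ whenever its conditions hold.

For (i), take $\phi=c_*L/\log L$, and let $J$ be the least integer with $A_*^J\ge\phi$. Then $v_J\le A_*\phi\le L$, so $J\le\log L/\log A_*$. Consequently,
$$L/J\ge\frac{L\log A_*}{\log L}=(1+A_*)\phi\ge\max\{v_J+\phi,\ 9\phi/2\}.$$
The remaining conditions hold for all large $p$.

For (ii), let $v_j$ grow so fast that $v_{j+1}\ge3v_j$ and the integers $n_j=\lceil e^{5jv_j}\rceil$ satisfy $\varepsilon_{n_j}\le1/(6j)$. Along $p=n_J$, Proposition 3 applies with $\phi=v_J$. For large $J$,
$$r_p(g_v)\le e^{-(1-o(1))v_J}\le p^{-1/(6J)}\le p^{-\varepsilon_p}.\qquad∎$$

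### A.2 Auxiliary results and proofs

**Proof of Proposition 1.** Let $\mathbf Y^r$ and $\mathbf Y^c$ be the vectors of row and column averages of $\mathbf X_t$, and let $\bar X$ be its overall average. The common component contributes to none of them. The vector $\mathbf Y^r$ is Gaussian with covariance $(\sigma^2/q)\mathbf I_p$ and mean $\boldsymbol\theta^r=\boldsymbol\alpha_t+(\mu_t+\bar\beta_t)\mathbf 1$. The analogous statement holds for $\mathbf Y^c$. By (AN1),
$$\mu_t=g_\alpha(\boldsymbol\theta^r)+g_\beta(\boldsymbol\theta^c)-\mathbb E\bar X.\tag{A.2}$$
Estimating the three terms separately and using (AN2) gives
$$\mathcal R\le3\sigma^2\{r_p(g_\alpha)^2/q+r_q(g_\beta)^2/p+1/(pq)\}.$$
By (2.1), $1/(pq)$ is at most half the sum of the other two terms. This proves the upper bound.

For the lower bound, set $\boldsymbol\beta_t$ and all parameters at other times to zero. For arbitrary $\boldsymbol\theta\in\mathbb R^p$, take $\mu_t=g_\alpha(\boldsymbol\theta)$ and $\boldsymbol\alpha_t=\boldsymbol\theta-\mu_t\mathbf 1$. The residual $\mathbf X_t-\mathbf Y^r\mathbf 1_q^\top$ and the other observations are jointly independent of $\mathbf Y^r$, and their law is free of $\boldsymbol\theta$. Thus $\mathbf Y^r$ is sufficient, and $\mathcal R\ge\sigma^2r_p(g_\alpha)^2/q$. Averaging this with the corresponding column bound completes the proof. ∎

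**Proof of Corollary 1.** The rates follow from Proposition 1, (2.1) and Theorem 1(i). The estimator of Cen et al. (2025) equals $g_\alpha(\mathbf Y^r)+g_\beta(\mathbf Y^c)-\bar X$. If both anchors are averages, it is $\bar X$ and has risk $\sigma^2/p^2$. In general, (A.2) and the maximum-norm bound preceding (2.1) give risk $O(\sigma^2\log(p)/p)$. ∎

The next three lemmas prepare for Proposition 2. In the first two, $g$ is any anchor.

**Lemma A.1 (Padding).** *Let $\mathbf x\in\mathbb R^p$, and let $n,\ell\ge0$ be integers, not both zero. If $b\ge\max_ix_i$, then $g(\mathbf x^{(n)},b\mathbf 1_\ell)\ge g(\mathbf x)$. If $b\le\min_ix_i$, the reverse inequality holds.*

*Proof.* Replicating the padded vector $p$ times and permuting gives $(\mathbf x^{(np)},b\mathbf 1_{\ell p})$. Compare this entrywise with $\mathbf x^{(np+\ell)}$, and use (AN3) and (AN4). ∎

**Lemma A.2 (Two consequences of estimability).**

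*(i) If $d>0$, $\mathbf x,\mathbf x'\in[-d\sqrt p,d\sqrt p]^p$ and $\|\mathbf x-\mathbf x'\|\le d$, then $|g(\mathbf x)-g(\mathbf x')|\le3d\,r_p^\circ$.*

*(ii) Let $K\ge1$ and $B>0$. If $\mathbf x,\mathbf x'\in[-B,B]^N$ and $S_k(\mathbf x)=S_k(\mathbf x')$ for all $k\in[K]$, then for every integer $P\ge1$,*
$$|g(\mathbf x)-g(\mathbf x')|\le17B\sqrt N\,P^{1/(2K+2)}r_P^\circ.$$

*Proof.* We use Le Cam's argument. Consider two priors on $[-\sqrt p,\sqrt p]^p$, with $g\ge a+\Delta$ under the first and $g\le a$ under the second, where $\Delta\ge0$. Suppose that the resulting laws of $\mathbf Y$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since
$$(a+\Delta-\hat g)_+^2+(\hat g-a)_+^2\ge\Delta^2/2,$$
the two Bayes risks of any estimator sum to at least $\Delta^2/4$. Hence $\Delta\le3r_p^\circ$.

For (i), apply this to point masses at $\mathbf x/d$ and $\mathbf x'/d$.

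For (ii), assume $g(\mathbf x)\ge g(\mathbf x')$. Subtract the common average, so that both vectors are centered with entries in $[-2B,2B]$. Put
$$\epsilon=\tfrac18P^{-1/(K+1)},\qquad\zeta^2=\frac{\epsilon}{4NB^2},\qquad P=nN+\ell,\quad0\le\ell<N.$$
The first prior concatenates $n$ independent uniform permutations of $\zeta\mathbf x$ and appends $2\zeta B\mathbf 1_\ell$. The second uses $\zeta\mathbf x'$ and appends $-2\zeta B\mathbf 1_\ell$. Both are supported in $[-1,1]^P$. By (AN4) and Lemma A.1, we may take $\Delta=\zeta\{g(\mathbf x)-g(\mathbf x')\}$.

Let $f_1,f_2$ be the densities of one observed block relative to $\mathcal N(\mathbf 0,\mathbf I_N)$. With $\pi$ a uniform permutation,
$$f_1(\mathbf y)=\mathbb E_\pi\exp(\zeta\langle\mathbf x_\pi,\mathbf y\rangle-\zeta^2\|\mathbf x\|^2/2),$$
and similarly for $f_2$. Jensen's inequality and centering give $f_2\ge e^{-\epsilon/2}$.

Each entry of $\mathbb E\,\mathbf x_\pi^{\otimes m}$ is a symmetric polynomial of degree $m$ in $\mathbf x$. By Newton's identities, it is determined by $S_1(\mathbf x),\dots,S_m(\mathbf x)$. Integrating against the standard Gaussian law and expanding the exponential therefore gives
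$$\int(f_1-f_2)^2=\sum_{m>K}\frac{\zeta^{2m}}{m!}\big\|\mathbb E\,\mathbf x_\pi^{\otimes m}-\mathbb E\,(\mathbf x'_\pi)^{\otimes m}\big\|^2\le4\sum_{m>K}\frac{\epsilon^m}{m!}\le3\epsilon^{K+1}.$$
One block thus has chi-squared divergence, and hence Kullback–Leibler divergence, at most $4\epsilon^{K+1}$. The total divergence is at most
$$4n\epsilon^{K+1}+8\ell\zeta^2B^2\le\tfrac1{16}+\tfrac14<\tfrac12.$$
So $\zeta\{g(\mathbf x)-g(\mathbf x')\}\le3r_P^\circ$. The claim follows because $6\sqrt8<17$. ∎

Define $\mathbf u\in\mathbb R^K$ by $u_i=(2i-K-1)/(2K^2)$. Its odd power sums vanish, and $|S_k(\mathbf u)|\le1/2$ for all $k\ge1$.

**Lemma A.3 (Adjusting power sums).** *Let $K\ge2$ and $\Lambda=(2K)^{4K}$. For each $\boldsymbol\tau\in\mathbb R^K$ with $\|\boldsymbol\tau\|_\infty\le1/\Lambda$, there is $\mathbf u(\boldsymbol\tau)\in[-1,1]^K$ such that*
$$S_k(\mathbf u(\boldsymbol\tau))=S_k(\mathbf u)+\tau_k\quad(k\in[K]),\qquad\|\mathbf u(\boldsymbol\tau)-\mathbf u\|_\infty\le\Lambda\|\boldsymbol\tau\|_\infty.$$

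*Proof.* Let $\mathbf S=(S_1,\dots,S_K)$, and let $\mathbf M=(ku_i^{k-1})_{k,i}$ be its Jacobian at $\mathbf u$. The $(i,k)$ entry of $\mathbf M^{-1}$ is $1/k$ times the coefficient of $z^{k-1}$ in $\prod_{m\ne i}(z-u_m)/(u_i-u_m)$. The nodes are separated by at least $K^{-2}$. The maximum row-sum norm of $\mathbf M^{-1}$ is therefore at most $G=(2K^2)^{K-1}$.

At $\mathbf a\in[-1,1]^K$, the Jacobian differs from $\mathbf M$ by at most $K^3\|\mathbf a-\mathbf u\|_\infty$ in this norm. Consider
$$\mathbf a\mapsto\mathbf a-\mathbf M^{-1}\{\mathbf S(\mathbf a)-\mathbf S(\mathbf u)-\boldsymbol\tau\}$$
on the cube $\|\mathbf a-\mathbf u\|_\infty\le2G\|\boldsymbol\tau\|_\infty$. Since $4G^2K^3\le\Lambda$, the cube lies in $[-1,1]^K$ and the map has Lipschitz constant at most $1/2$ there. It moves the center by at most $G\|\boldsymbol\tau\|_\infty$, so it maps the cube into itself. Its fixed point is the required vector. ∎

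**Proof of Proposition 2.** Put $R_j=\sqrt{h_jh_{j+1}}$. Call $\mathbf x,\mathbf x'\in[-R_j,R_j]^{p_j}$ a *$j$-pair* if at least one of them contains $R_j\mathbf u$ as a subvector and
$$|S_k(\mathbf x)-S_k(\mathbf x')|\le\begin{cases}\Lambda^3h_jR_j^{k-1},&1\le k<2j,\\ R_j^k,&2j\le k\le K.\end{cases}\tag{A.3}$$
Let $\eta_j$ be the supremum of $g(\mathbf x)-g(\mathbf x')$ over $j$-pairs. The definition is symmetric in the two vectors, so $\eta_j$ also bounds the absolute difference.

*Step 1: starting the recursion.* Write $p_1=nN+\ell$ with $0\le\ell<N$. In $\mathbb R^{p_1}$, let $\mathbf z^\pm=(\mathbf x_0^{(n)},\pm\mathbf 1_\ell)$ and $\mathbf y=(R_1\mathbf u,\mathbf 0)$. We have $|S_1(\mathbf z^\pm)|\le h_1$, and $|S_k(\mathbf z^\pm)|\le p_1\le R_1^k/2$ for $k\ge2$. Hence $(\mathbf z^\pm,\mathbf y)$ and $(\mathbf y,\mathbf 0)$ are $1$-pairs. Lemma A.1 gives $g(\mathbf z^-)\le g(\mathbf x_0)\le g(\mathbf z^+)$, so
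$$|g(\mathbf x_0)|\le2\eta_1.\tag{A.4}$$

*Step 2: matching the power sum of order $2j$.* Fix $j\in[J]$ and a $j$-pair $(\mathbf x,\mathbf x')$. Abbreviate
$$h=h_j,\quad V=h_{j+1},\quad R=R_j,\quad R_+=R_{j+1},\quad p=p_j,\quad p_+=p_{j+1},$$
and put $Q=(R_+/R)^{2j}=(h_{j+2}/h_j)^j$. By (3.1),
$$R/h=V/R\ge\Lambda^{10},\qquad R_+/V\ge h_{j+1}\ge\Lambda^{10}.$$

Let $\ell_0=(p_+/p)(R/V)^{2j}$. By (3.2) and (A.1),
$$\ell_0\ge(R_+/V)^{2j}\ge e^{2jw_{j+1}}\ge p.$$
We can therefore write $p_+=np+\ell$ with integers $n$ and $\ell\in[\ell_0,2\ell_0]$. Since $\ell\le2p_+/p\le p_+/2$, we have $p_+/(2p)\le n\le p_+/p$. Thus
$$\ell\ge K,\qquad\tfrac12\Lambda^2Q\le n\le2\Lambda^2Q,\qquad nR^{2j}\le\ell V^{2j}\le4nR^{2j}.\tag{A.5}$$

For $b,b'\in[V,2V]$, define
$$d_k=S_k(\mathbf x)-S_k(\mathbf x')+\frac\ell n\{b^k-(-b')^k\}.$$
For $k=2j$, the last term takes every value in $[-R^{2j},R^{2j}]$. By (A.3), we may choose $b,b'$ so that $d_{2j}=0$.

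For every $k\in[K]$, that term has absolute value at most $2^{K+3}R^{2j}V^{k-2j}$. Using $R^2/V=h$, (A.3), (A.5) and $\Lambda\ge2^{K+6}$, we obtain
$$|d_k|\le2\Lambda^3hR^{k-1}\quad(k<2j),\qquad n|d_k|\le\tfrac12\Lambda^3R_+^{2j}V^{k-2j}\quad(2j<k\le K).\tag{A.6}$$

*Step 3: matching the lower power sums.* Select a vector in the pair that contains $R\mathbf u$. For $k<2j$, put $\tau_k=-d_k/R^k$ if the selected vector is $\mathbf x$, and $\tau_k=d_k/R^k$ if it is $\mathbf x'$. Put $\tau_k=0$ for $k\ge2j$. Then
$$\|\boldsymbol\tau\|_\infty\le2\Lambda^3h/R\le1/(2\Lambda).$$
Replace the block $R\mathbf u$ by $R\mathbf u(\boldsymbol\tau)$, and call the resulting pair $(\tilde{\mathbf x},\tilde{\mathbf x}')$.

By Lemma A.3, the selected vector moves a Euclidean distance at most $d=2\sqrt K\Lambda^4h$. By (A.1), $R\le2\sqrt p\le d\sqrt p$. Lemma A.2(i) thus shows that its anchor changes by at most $3d\,r_p^\circ\le\Lambda^5h\,r_p^\circ$.

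Now set
$$\mathbf z=(\tilde{\mathbf x}^{(n)},b\mathbf 1_\ell),\qquad\mathbf z'=((\tilde{\mathbf x}')^{(n)},-b'\mathbf 1_\ell).$$
Both vectors lie in $[-2V,2V]^{p_+}$. Their power sums agree up to order $2j$ and differ by $nd_k$ for $2j<k\le K$. Since $b,b'\ge R$, Lemma A.1 gives $g(\mathbf z)\ge g(\tilde{\mathbf x})$ and $g(\mathbf z')\le g(\tilde{\mathbf x}')$. Hence
$$g(\mathbf x)-g(\mathbf x')\le\Lambda^5h_jr^\circ_{p_j}+g(\mathbf z)-g(\mathbf z').\tag{A.7}$$

*Step 4: passing to the next level.* Suppose $j<J$. One of $\mathbf z,\mathbf z'$ contains the $n$ adjusted blocks $R\mathbf u(\boldsymbol\tau)$. Let $b_0\in\{b,-b'\}$ be its padding value. Form $\mathbf y$ from this vector by replacing $K$ padding entries with $R_+\mathbf u$, and each adjusted block with $R\mathbf u(\boldsymbol\tau+\boldsymbol\tau')$, where
$$\tau'_k=-\frac{R_+^kS_k(\mathbf u)-Kb_0^k}{nR^k}\quad(k\le2j),\qquad\tau_k'=0\quad(k>2j).$$
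Since $K|b_0|^k\le\Lambda V^k\le R_+^k/2$, we have $\|\boldsymbol\tau'\|_\infty\le Q/n\le2/\Lambda^2\le1/(2\Lambda)$. So Lemma A.3 applies to $\boldsymbol\tau+\boldsymbol\tau'$.

The vectors $\mathbf y,\mathbf z,\mathbf z'$ lie in $[-R_+,R_+]^{p_+}$ and have equal power sums up to order $2j$. For $2j<k\le K$, (A.6) shows that $S_k(\mathbf y)$ differs from each of $S_k(\mathbf z)$ and $S_k(\mathbf z')$ by at most
$$R_+^k|S_k(\mathbf u)|+\Lambda V^k+n|d_k|\le R_+^k|S_k(\mathbf u)|+\Lambda^3R_+^{2j}V^{k-2j}.$$
For $k=2j+1$, the right side equals $\Lambda^3h_{j+1}R_+^{k-1}$. For $k\ge2j+2$, it is at most $R_+^k\{1/2+\Lambda^3(V/R_+)^2\}\le R_+^k$.

Thus $(\mathbf z,\mathbf y)$ and $(\mathbf y,\mathbf z')$ are $(j+1)$-pairs. By (A.7),
$$\eta_j\le\Lambda^5h_jr^\circ_{p_j}+2\eta_{j+1}.\tag{A.8}$$

*Step 5: ending the recursion.* For $j=J$, apply Lemma A.2(ii) to $\mathbf z,\mathbf z'$ with $B=2h_{J+1}$. By (A.1), $h_{J+1}\le\sqrt{p_{J+1}}$. Hence, for every $P$,
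$$\eta_J\le\Lambda^5h_Jr^\circ_{p_J}+34\,p_{J+1}P^{1/(4J+2)}r_P^\circ.$$
Combining this with (A.4), (A.8) and $2^J\le\Lambda$ proves (3.3). ∎

**Lemma A.4.** *The function $g_v$ is an anchor, satisfies $g_v(-\mathbf x)=-g_v(\mathbf x)$, and has $g_v(2,-1,-1)>0$.*

*Proof.* The function $D$ is finite, monotone, positively homogeneous and law invariant. The set in (2.3) is therefore closed downward, and it grows with $\mathbf x$. It contains every $c<\min_ix_i$ and no $c>\max_ix_i$. So $g_v$ is finite and satisfies (AN1)–(AN4).

For reflection, it suffices to show that equality in (2.3) occurs for at most one $c$. If it occurred at $c_1<c_2$, monotonicity would make all four deviations equal. Their common value would be positive, because (2.2) gives $\max\{D(\mathbf y),D(-\mathbf y)\}>0$ for $\mathbf y\ne\mathbf 0$. But $D(\mathbf y)>0$ implies $\bar\Psi(\mathbf y/D(\mathbf y))=1$, and hence $D(\mathbf y+a\mathbf 1)>D(\mathbf y)$ for every $a>0$. This is a contradiction.

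Finally, let $\mathbf x=(2,-1,-1)$. Its first power sum is zero and its higher odd power sums are positive. So $\bar\Psi(\mathbf x/s)>\bar\Psi(-\mathbf x/s)$ for all $s>0$. By (2.2), the sum of these two quantities decreases continuously from $\infty$ to $0$. Let $s_0$ be the point where it equals $2$. Then
$$\bar\Psi(\mathbf x/s_0)>1,\qquad\bar\Psi(-\mathbf x/s)<1\quad(s\ge s_0).$$
By compactness of $1/s\in[0,1/s_0]$, these inequalities persist when $\mathbf x$ is replaced by $\mathbf x-c\mathbf 1$ for some small $c>0$. Thus $D(\mathbf x-c\mathbf 1)\ge s_0\ge D(c\mathbf 1-\mathbf x)$, and $g_v(\mathbf x)\ge c$. ∎

**Proof of Proposition 3.** All $o(1)$ terms below are uniform in $\boldsymbol\theta$, in the point $c$, and in the summation indices. From (3.4) and $v_j\ge3^{j-1}$, we have $\phi\le v_J=o(L)$ and $J=O(\log\phi)$.

*Step 1: a deterministic margin.* Fix $c<g_v(\boldsymbol\theta)-5\delta$, and put $\mathbf x=\boldsymbol\theta-(c+5\delta)\mathbf 1$. By (2.3), $D(\mathbf x)\ge D(-\mathbf x)$. Let $s_0=\max\{\delta,D(\mathbf x)\}$.

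For $s\ge s_0$, both $\bar\Psi(\mathbf x/s)$ and $\bar\Psi(-\mathbf x/s)$ are at most $1$. By (2.2), both are then at least $-1$, and $\mathbf z=\mathbf x/s_0$ satisfies
$$S_{2j}(\mathbf z)\le2jp/\gamma_{2j},\qquad j\ge1.\tag{A.9}$$
Write $G_\pm(c,s)=\bar\Psi\{\pm(\boldsymbol\theta-c\mathbf 1)/s\}$. Since $\Psi'\ge1/2$,
$$G_-(c,s)\le1-\frac{5\delta}{2s}\quad(s\ge s_0),\qquad G_+(c,s_0)\ge1+\frac{\delta}{2s_0}.\tag{A.10}$$
For the second inequality, use $\bar\Psi(\mathbf x/s_0)=1$ if $s_0=D(\mathbf x)$, and $\bar\Psi(\mathbf x/s_0)\ge-1$ if $s_0=\delta$.

Define
$$\Delta_k=\frac1p\sum_i\{H_k(Y_i-c)-(\theta_i-c)^k\},\qquad Z=\sum_{k\ge1}\gamma_ks_0^{1-k}|\Delta_k|.$$
For all $s\ge s_0$, we have $|\hat G_\pm(c,s)-G_\pm(c,s)|\le Z/s$. By (A.10) and continuity,
$$Z<\delta/2\quad\Longrightarrow\quad\hat D_+(c)>s_0\ge\hat D_-(c).\tag{A.11}$$

*Step 2: a moment bound for $Z$.* The identity $H_k(a+\xi)=\sum_l\binom kla^{k-l}H_l(\xi)$ and orthogonality give
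$$\operatorname{Var}H_k(a+\xi)=\sum_{l=1}^k\binom kl^2l!\,a^{2(k-l)}\le(4k)^k\max\{1,|a|\}^{2k-2}.$$
For $a=x_i+5\delta$ and $5\delta\le1$, this is at most $(16k)^k(1+x_i^{2k-2})$.

Gaussian hypercontractivity (Janson, 1997, Chapter 5) states that a polynomial $W$ of degree at most $k$ in Gaussian variables satisfies
$$(\mathbb E|W|^m)^{1/m}\le(m-1)^{k/2}(\mathbb EW^2)^{1/2},\qquad m\ge2.$$
Apply it to each $\Delta_k$ with $m=L$. Minkowski's inequality and $s_0\ge e^{-\phi}$ give
$$(\mathbb EZ^L)^{1/L}\le\sum_{k\ge1}(16kL)^{k/2}B_k,\qquad B_k=\frac{\gamma_ke^{(k-1)\phi}}{\sqrt p}+\frac{\gamma_kS_{2k-2}(\mathbf z)^{1/2}}p,\tag{A.12}$$
where $S_0(\mathbf z)=p$.

*Step 3: bounding the series.* With $v_0=0$, we claim that
$$B_{2j+1}\le\exp[-\{1-o(1)\}\max\{\phi,v_j\}],\qquad j\ge0.\tag{A.13}$$

The first summand of $B_{2j+1}$ equals $p^{-1/2}\prod_{i=1}^je^{2(\phi-v_i)}$. By (3.4), the factors with $i<J$ contribute at most $e^{2J\phi}\le p^{4/9}$, and each other factor is at most $1$. The summand is thus at most $p^{-1/18}$ for $j<J$, and at most $p^{-1/18}e^{2\phi-2v_j}$ for $j\ge J$. Both bounds suffice because $\phi=o(L)$.

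For the second summand, first let $j\ge J$. Since $S_{4j}^{1/2}\le S_{2j}$, (A.9) bounds it by
$$2j\gamma_{2j+1}/\gamma_{2j}=2je^{-v_j}=e^{-(1-o(1))v_j}.$$

Next let $j<J$. Apply (A.9) at order $2J$. Use Jensen's inequality if $4j\le2J$, and monotonicity of the $\ell_r$ norms otherwise. As $2J/\gamma_{2J}\ge1$, this gives
$$S_{4j}(\mathbf z)^{1/2}\le\frac{2J}{\gamma_{2J}}\max\{p^{1/2},p^{j/J}\}.$$
The second summand is therefore at most
$$2J\exp\Big(v_J+2\sum_{j<i<J}v_i\Big)\max\{p^{-1/2},\ e^{-(J-j)L/J}\}.$$
The quantity in parentheses is at most $2v_J=o(L)$. By (3.4), it is also at most
$$v_J+2(J-1-j)\phi\le(J-j)L/J-\phi.$$
These two bounds handle the two terms of the maximum. The summand is at most $2Je^{-\phi}$ for large $p$, which proves (A.13).

For even indices, $\gamma_{2j}^2=\gamma_{2j-1}\gamma_{2j+1}$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities then give $B_{2j}\le(B_{2j-1}+B_{2j+1})/2$. The series in (A.12) is consequently at most
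$$2\sum_{j\ge0}2^{-j-1}\{64(j+1)L\}^{j+1}B_{2j+1}.$$
Since $\max\{\phi,v_j\}\ge L^{1/4}3^{(j-1)/2}$, we have $(j+1)\log\{64(j+1)L\}=o(\max\{\phi,v_j\})$ uniformly in $j$. Together with (A.13), this yields $(\mathbb EZ^L)^{1/L}\le e^{-(1-o(1))\phi}$. By Markov's inequality, for large $p$,
$$\mathbb P(Z\ge\delta/2)\le\{2e^{-(\varepsilon-o(1))\phi}\}^L\le p^{-2}.$$

*Step 4: the risk.* By (A.11), each fixed $c<g_v(\boldsymbol\theta)-5\delta$ has $\hat D_+(c)>\hat D_-(c)$ with probability at least $1-p^{-2}$. By reflection, each fixed $c>g_v(\boldsymbol\theta)+5\delta$ has the opposite strict inequality with the same probability bound.

At most $4L/\delta+1\le p$ grid points lie within $2L$ of $g_v(\boldsymbol\theta)$. Also $\mathbb P(\|\boldsymbol\xi\|_\infty>L/2)\le1/p$ for large $p$. So, with probability at least $1-2/p$, the comparisons are correct at all these grid points farther than $5\delta$ from $g_v(\boldsymbol\theta)$, and $|g_v(\mathbf Y)-g_v(\boldsymbol\theta)|\le L/2$.

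On this event, the grid point in $[g_v(\boldsymbol\theta)-6\delta,\ g_v(\boldsymbol\theta)-5\delta)$ satisfies (2.4), and no grid point above $g_v(\boldsymbol\theta)+5\delta$ does. Hence $|\hat g_\delta-g_v(\boldsymbol\theta)|\le6\delta$.

On the complement, the error is at most $L+\|\boldsymbol\xi\|_\infty$. By the Cauchy–Schwarz inequality, its contribution to the risk is $O(L^2p^{-1/2})=o(\delta^2)$. ∎
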